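\documentclass[12pt]{article}
\usepackage{a4,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem*{thA}{Theorem A}
\newtheorem*{thB}{Theorem B}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\bl}{\mathbf{l}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\tod}{\stackrel{d}{\rightarrow}}

\begin{document}

\begin{center}
{\bf\Large Exact conditions on the kernel coefficients in limit theorems
for canonical $U$-statistics under rapid strong mixing}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
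\noindent Borisov and Volodko found the limit laws of canonical $U$- and
$V$-statistics of mixing observations for kernels whose orthogonal
expansions have absolutely summable coefficients. They left open whether
summability matters off the diagonal. We show that, for each order $m\ge2$,
under their absolute continuity condition and arbitrarily fast
$\alpha$-mixing, no nonsummable monotone majorant of the ordered
coefficients $f_l^*$ guarantees a limit law, even for continuous kernels
with zero diagonal coefficients. If the joint densities with respect to the
product of the marginals are uniformly bounded and the mixing rate is
geometric (or another regular rapid rate), we describe all monotone
square-summable majorants that guarantee the limit law for $U$-statistics.
The answer depends on the parity of $m$. For bounded densities and geometric
mixing, the condition $\sum(f_l^*)^2\log^\beta l<\infty$ is sufficient
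exactly when $\beta>m$ for even $m$ and $\beta\ge m$ for odd $m$, and for
$m=2$ the criterion is Tandori's condition.

\smallskip
{\bf Keywords}: stationary sequence, strong mixing, multiple orthogonal
series, canonical $U$- and $V$-statistics, Walsh system.
\end{abstract}

\section{Introduction. Preliminary notions}

This paper asks how slowly the coefficients in the orthogonal expansion of a
canonical kernel may decrease if the $U$-statistics of strongly mixing
observations are to have a limit law. We work in the setting of Borisov and
Volodko~\cite{BV} and begin with its definitions.

Let $X_1,X_2,\dots$ be a strictly stationary sequence in a measurable space
$\mathfrak X$, with a marginal distribution $F$ such that $L_2(F)$ is
separable. Its strong mixing coefficients are
$$
\alpha(k):=\sup\big\{|\PP(AA')-\PP(A)\PP(A')|:\ i\ge1,\
A\in\sigma(X_j,j\le i),\ A'\in\sigma(X_j,j\ge i+k)\big\}.
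$$
An integer $m\ge2$ is fixed throughout.

\begin{definition}
A kernel $f\in L_2(F^m)$ is {\it canonical\/} if its integral with respect
to $F$ in any one argument vanishes almost everywhere.
\end{definition}

For such a kernel, put
$$
U_n(f):=n^{-m/2}\sum f(X_{j_1},\dots,X_{j_m}),
$$
where the sum runs over pairwise distinct $j_1,\dots,j_m\le n$. The
statistic $V_n(f)$ is obtained by summing over all $j_1,\dots,j_m\le n$.

Let $\{e_i\}_{i\ge0}$ be an orthonormal basis of $L_2(F)$ with
$e_0\equiv1$. For $\bi=(i_1,\dots,i_m)$, write
$e_\bi=e_{i_1}\otimes\dots\otimes e_{i_m}$. A canonical kernel has the
expansion $f=\sum f_\bi e_\bi$ in $L_2(F^m)$, with all $i_r\ge1$. We denote
by $f_1^*\ge f_2^*\ge\cdots$ the nonzero numbers $|f_\bi|$ in nonincreasing
order, followed by zeros if there are finitely many of them.

The limit theorem under discussion is the relation
\begin{equation}\label{limit}
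U_n(f)\tod\eta(f):=\sum_\bi f_\bi\prod_{j\ge1}H_{m_j(\bi)}(\tau_j).
\end{equation}
Here $H_k$ are the monic Hermite polynomials, $m_j(\bi)$ is the number of
entries of $\bi$ equal to $j$, and $\{\tau_i\}$ is a centered Gaussian
sequence with
$$
\E\tau_i\tau_l=\delta_{il}+\sum_{j\ge1}
\big[\E e_i(X_1)e_l(X_{j+1})+\E e_l(X_1)e_i(X_{j+1})\big].
$$
For independent observations, Rubin and Vitale~\cite{RV} proved
(\ref{limit}) for every canonical kernel, that is, for square-summable
coefficients. For dependent ones, the following condition was introduced
in~\cite{BV}.

\smallskip
{\bf (AC)} {\sl Whenever $j_1,\dots,j_m$ are pairwise distinct, the vector
$(X_{j_1},\dots,X_{j_m})$ has a density with respect to $F^m$.}
\smallskip

The $\alpha$-mixing part of \cite[Theorem~1]{BV} establishes (\ref{limit})
under (AC) if
\begin{equation}\label{abs}
\sum_\bi|f_\bi|<\infty
\end{equation}
and, for some $t>0$ and some even $d\ge m$,
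\begin{equation}\label{BVcond}
\sup_i\E|e_i(X_1)|^{m+t}<\infty,\qquad
\sum_k k^{d-2}\alpha(k)^{t/(d+t)}<\infty .
\end{equation}
Theorem~2 of \cite{BV} is the analogous statement for $V_n(f)$, with a
continuous kernel and a uniformly bounded continuous basis; see
also~\cite{BV2}.

Proposition~4 of \cite{BV} shows that (\ref{abs}) cannot simply be dropped.
The kernel in that example is unbounded, and all its nonzero coefficients
lie on the diagonal. At the end of \cite[Section~2]{BV}, the role of
(\ref{abs}) for multi-indices with pairwise distinct entries is left open.
We settle this question for strongly mixing sequences. We then determine
exactly how much is gained, under rapid mixing, when the densities in (AC)
are uniformly bounded.

\section{The main results for strongly mixing observations}

All our examples are built in the {\it Walsh setting}. This means that
$\mathfrak X$ is the compact metrizable group $\{-1,1\}^{\mathbb N}$, $F$ is
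its Haar measure, and the $e_i$ are the finite products of coordinates.
This basis is continuous and bounded by~1. We use the same terms for finite
cubes $\{-1,1\}^d$.

\begin{definition}
In the Walsh setting, a kernel $f$ is {\it off-diagonal\/} if it is
continuous, symmetric and canonical, vanishes whenever two of its arguments
coincide, and has $f_\bi=0$ whenever two entries of $\bi$ coincide.
\end{definition}

For an off-diagonal kernel, $U_n(f)=V_n(f)$. Thus each example below
concerns both statistics.

\begin{theorem}
Let $c_1\ge c_2\ge\dots\ge0$ and $\sum c_l=\infty$, and let $a(k)\in(0,1]$
be any nonincreasing sequence. In the Walsh setting, there exist a
stationary sequence satisfying {\rm(AC)} and $\alpha(k)\le a(k)$ for all
$k$, and an off-diagonal kernel $f$ with $f_l^*\le c_l$ for all $l$, such
that
$$
\PP\big(U_n(f)\ge\gamma\,n^{m/2}/\log^2n\big)\to1
$$
for some $\gamma>0$.
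\end{theorem}

For $a(k)=e^{-k}$, this example satisfies every hypothesis of the two
theorems of~\cite{BV} except (\ref{abs}). Hence, in terms of the ordered
coefficients, (\ref{abs}) admits no weakening, even off the diagonal. The
growth in Theorem~1 is within a logarithmic factor of the trivial bound
$n^{m/2}\sup|f|$.

Each finite-dimensional density in this example is bounded, but the bound
depends on the subscripts. The answer changes when it does not.

\smallskip
{\bf (BD)} {\sl The densities in {\rm(AC)} exist and are bounded by a
constant $B$ independent of $j_1,\dots,j_m$.}

\begin{definition}
A nonincreasing sequence $a(k)\in(0,1)$ is a {\it rapid rate\/} if there is
an integer $D\ge2$ such that $a(Dk)\le a(k)^2$ for all $k$.
\end{definition}

Examples are $a(k)=\exp(-\gamma k^t)$ with any $\gamma,t>0$. Every rapid
rate decreases faster than any power of $k$, since
$a(D^\nu)\le a(1)^{2^\nu}$. Given a rapid rate and a nonnegative,
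nonincreasing, square-summable sequence $\{c_l\}$, put
$$
\varepsilon(k):=\Big(\sum_{l>1/a(k)}c_l^2\Big)^{1/2}
$$
and consider the condition
\begin{equation}\label{T}
\begin{cases}
\ \sum_{k\ge1}k^{m/2-1}\varepsilon(k)<\infty&\text{if $m$ is even},\\[3pt]
\ \lim_{k\to\infty}k^{m/2}\varepsilon(k)=0&\text{if $m$ is odd}.
\end{cases}
\end{equation}
Our main result is that this condition is necessary and sufficient.

\begin{theorem}
Let $a(k)$ be a rapid rate, and let $c_1\ge c_2\ge\dots\ge0$ and
$\sum c_l^2<\infty$.
\begin{enumerate}
\item[\rm(a)] Suppose that $(\ref{T})$ holds. Then $(\ref{limit})$ holds for
every stationary sequence satisfying {\rm(BD)} and $\alpha(k)=O(a(k))$,
every orthonormal basis with $e_0\equiv1$, and every canonical kernel with
$f_l^*\le c_l$ for all $l$. The series $\eta(f)$, arranged by nonincreasing
$|f_\bi|$, converges in mean.
\item[\rm(b)] Suppose that $(\ref{T})$ fails, and let $\delta\in(0,1)$. In
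the Walsh setting, there exist a stationary sequence with
$\alpha(k)\le a(k)$ for all $k$, and an off-diagonal kernel with
$f_l^*\le c_l$ for all $l$, such that $U_n(f)$ has no limit distribution.
For even $m$, moreover, $U_n(f)\to+\infty$ in probability. For every $q$,
the joint density of any $q$ distinct members of the sequence with respect
to $F^q$ lies between $(1-\delta)^{mq^m}$ and $(1+\delta)^{mq^m}$. In
particular, {\rm(BD)} holds.
\end{enumerate}
\end{theorem}

Part~(a) imposes no moment condition on the basis and no smoothness on the
kernel. It asks more of the observations than \cite[Theorem~1]{BV}, so it
does not contain that theorem. Under geometric mixing, its condition differs
from that of Rubin and Vitale by a logarithmic factor only.

\begin{proposition}
Let $\gamma>0$ and $\beta\ge0$. The condition
$$
\sum_{l\ge2}(f_l^*)^2\log^\beta l<\infty
$$
implies $(\ref{limit})$ for all bases and all stationary sequences with
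{\rm(BD)} and $\alpha(k)\le e^{-\gamma k}$ if and only if either $m$ is even
and $\beta>m$, or $m$ is odd and $\beta\ge m$.
\end{proposition}

\begin{remark}
Parity enters as follows. When $m$ is even, the arguments of the kernel can
be split into pairs of dependent observations. Dependence at distance $k$
then produces a bias which persists as $n\to\infty$, and the biases from
different distances add up. When $m$ is odd, one argument is left unpaired,
and the main effect of dependence at distance $k$ is confined to sample
sizes comparable to~$k$.
\end{remark}

\begin{remark}
For $m=2$ and $a(k)=e^{-\gamma k}$, condition (\ref{T}) is equivalent to
$$
\sum_{\nu\ge0}\Big(\sum_{2^{2^\nu}<\,l\,\le\,2^{2^{\nu+1}}}
c_l^2\log^2l\Big)^{1/2}<\infty .
$$
This is Tandori's condition. For monotone $\{c_l\}$, it is necessary and
sufficient for all orthogonal series with these coefficients to converge
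unconditionally almost everywhere (see \cite{Tan} and \cite[Ch.~8]{KS}).
Theorem~2(a) applies, in particular, to the eigenbasis of a symmetric
kernel. Under (BD) and geometric mixing, it gives Eagleson's
formula~\cite{Eag}, $U_n\tod\sum\lambda_i(\tau_i^2-1)$, whenever the ordered
moduli of the eigenvalues $\lambda_i$ satisfy Tandori's condition.
\end{remark}

For polynomial mixing rates, the logarithmic loss becomes a power loss. Put
$\kappa:=m(m+1)^2$.

\begin{proposition}
Let $\theta>0$ and $1\le p\le2$.
\begin{enumerate}
\item[\rm(a)] If $\theta>\kappa$ and
$\frac1p-\frac12>\frac{m\kappa}{2(\theta-\kappa)}$, then {\rm(BD)},
$\alpha(k)=O(k^{-\theta})$ and $\sum|f_\bi|^p<\infty$ imply
$(\ref{limit})$.
\item[\rm(b)] If $\frac1p-\frac12<\frac1{4(\theta+m+3)}$, then in the Walsh
setting there exist a stationary sequence with {\rm(BD)} and
$\alpha(k)\le k^{-\theta}$, and an off-diagonal kernel with
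$\sum|f_\bi|^p<\infty$, such that $U_n(f)\to+\infty$ in probability.
\end{enumerate}
\end{proposition}

So the distance from the critical exponent $p$ to 2 has exact order
$1/\theta$ as $\theta\to\infty$. We do not determine the critical exponent
itself. Nor do we address the $\varphi$-mixing part of~\cite{BV}.

\begin{remark}
Denker and Gordin~\cite{DG} replaced (\ref{abs}) by membership in a
projective tensor power of $L_p$. This is a basis-free form of absolute
summability, and for $m=2$ it requires a trace-class kernel. The tail bounds
of~\cite{SHW} under geometric $\alpha$-mixing rest on a condition of the
same type, integrability of the Fourier transform. Other work that avoids
absolute regularity uses continuity or bounded variation of the kernel
\cite{DW,Leu,BZ}. General measurable kernels have been treated under
absolute regularity \cite{Yosh,Gir} or $\psi$-mixing \cite{BB}. For bounded
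measurable kernels and ergodic sequences, even the law of large numbers can
fail \cite{Aar,DGV}. We know of no earlier necessary and sufficient
condition on the coefficients under $\alpha$-mixing.

Three ingredients of our proofs are borrowed. Counting clusters of
subscripts in a second moment goes back to Yoshihara~\cite{Yosh}.
Superposing independent finitely dependent sequences is a standard way to
build mixing counterexamples (see, e.g., \cite{Her}). Our kernels are
modeled on the address function of Boolean analysis.
\end{remark}

\section{Proof of Theorems 1 and 2 and Propositions 1 and 2}

We use two known results on strong mixing.

\begin{thA}[{\cite[Theorems 17.2.1 and 18.5.4]{IL}}]
If $\zeta$ and $\zeta'$ are bounded and measurable with respect to
$\sigma(X_j,j\le i)$ and $\sigma(X_j,j\ge i+k)$, then
$|\Cov(\zeta,\zeta')|\le4\alpha(k)\|\zeta\|_\infty\|\zeta'\|_\infty$. If
$\sum\alpha(k)<\infty$ and $v$ is bounded and centered, then
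$n^{-1/2}\sum_{j\le n}v(X_j)$ converges in distribution to the centered,
possibly degenerate, normal law with variance
$\E v^2(X_1)+2\sum_{j\ge1}\E v(X_1)v(X_{j+1})$.
\end{thA}

\begin{thB}[{\cite[Theorem 5.1]{Br}}]
If the countably many components of a vector-valued sequence are independent
sequences, then its coefficient $\alpha(k)$ is at most the sum of their
coefficients $\alpha(k)$.
\end{thB}

We also need an elementary count. Given $K\ge1$ and
$(j_1,\dots,j_{2m})\in\{1,\dots,n\}^{2m}$, sort the entries and cut the list
at every gap larger than $K$. This splits the $2m$ positions into
{\it $K$-clusters}. The number of vectors with exactly $i$ clusters is at
most
\begin{equation}\label{count}
C(m)\,n^i\min\{K,n\}^{2m-i}.
\end{equation}
If no cluster is a singleton, then $i\le m$.

\medskip
{\bf The basic construction.} Each observation will consist of an address
and a table. Certain tuples of observations will have correlated table
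entries, at a place determined by all their addresses. The kernel sees these
addresses and can find the entries. An event in the past cannot find them if
one of the addresses lies in the future.

The parameters are:
\begin{itemize}
\item an integer $k\ge2$, with $w:=2mk$, and a power of two $N\ge w^{m+3}$;
\item a divisor $s\in\{2,m\}$ of $m$ and a number $\delta\in(0,1)$;
\item a cube $\Gamma=\{-1,1\}^d$, viewed as a group with its uniform
distribution, a function $\Phi:\Gamma\to[-1,1]$ with mean zero, and a
probability density $\Psi$ on $\Gamma$ with $\int\Phi\Psi>0$.
\end{itemize}
Call the numbers $1,\dots,m$ {\it roles\/} and split them into consecutive
groups $R_1,\dots,R_{m/s}$ of size $s$. Put $\Phi_1=\Phi$ and $\Psi_1=\Psi$.
For $u\ge2$, put $\Phi_u(z)=z_1$ and $\Psi_u(z)=1+\delta z_1$. Let
$\varrho:=\prod_u\int\Phi_u\Psi_u\in(0,1]$.

Let $A$ be the cube with $N$ points. An observation is a pair
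$(\xi,\omega)$ of an {\it address\/} $\xi\in A$ and a {\it table\/}
$\omega:\{1,\dots,m\}\times A^s\to\Gamma$. These pairs form a finite cube.
We define $Y_j=(\xi_j,\omega_j)$, $j\in\mathbb Z$, as follows.

The addresses $\xi_j$ are independent and uniform. A {\it cell\/} is a
triple $(j,r,\by)$, and its value is $\omega_j(r,\by)$. A {\it chain\/} is a
tuple of times $(j_1,\dots,j_s)$ with $k<j_{t+1}-j_t\le2k$ for all $t<s$;
its diameter is less than $w$. A time $j$ is {\it isolated\/} if
$\xi_i\ne\xi_j$ for $0<|i-j|\le w$. A chain is {\it active\/} if all its
members are isolated. An active chain and a group $R_u$ define a
{\it link}, namely the set of $s$ cells
$$
\big(j_t,\ (u-1)s+t,\ (\xi_{j_1},\dots,\xi_{j_s})\big),\qquad t=1,\dots,s.
$$
Distinct links are disjoint. Indeed, if two links share a cell, then they
have the same $u$, and the corresponding members of their chains have equal
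addresses and are less than $w$ apart. By isolation, these members coincide.

Given all addresses, let the values $z^{(1)},\dots,z^{(s)}$ in each link
have joint density $\Psi_u(z^{(1)}\cdots z^{(s)})$. Let all other values be
uniform, and let the different links and the remaining cells be independent.
The product of the values in a link then has density $\Psi_u$, while any
proper part of a link carries independent uniform values. Consequently:
\begin{itemize}
\item[$(*)$] Given the addresses, if a cell of a set $S$ lies in no link
contained in $S$, then its value is uniform and independent of the other
values in $S$.
\end{itemize}

Finally, for arguments $x_r=(\xi_r,\omega_r)$, put
$$
g^0(x_1,\dots,x_m):=\ind\{\xi_1,\dots,\xi_m\text{ are distinct}\}
\prod_{u=1}^{m/s}\Phi_u\Big(\prod_{r\in R_u}
\omega_r\big(r,(\xi_t)_{t\in R_u}\big)\Big),
$$
and let $g$ be the average of $g^0$ over all permutations of the arguments.
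Clearly $U_n(g)=U_n(g^0)$. Denote by $\Lambda_n$ the number of $m$-tuples of
distinct times in $[1,n]$ such that $(j_r)_{r\in R_u}$ is a chain for
every~$u$.

\begin{lemma}
The sequence $\{Y_j\}$ is stationary with uniform marginal distribution, and
the following hold.
\begin{enumerate}
\item[\rm(i)] If a finite set of times $J$ contains $i$ chains, then the
density of $(Y_j)_{j\in J}$ with respect to the uniform distribution lies
between $\prod_u(\min\Psi_u)^i$ and $\prod_u(\max\Psi_u)^i$. It equals $1$
if $i=0$.
\item[\rm(ii)] $\alpha(1)\le5w^2/N$, and $\alpha(l)=0$ for $l>2w$.
\item[\rm(iii)] The kernel $g$ is off-diagonal and $|g|\le1$. Its nonzero
coefficients split into families indexed by the nonzero Walsh coefficients
$\widehat\Phi(\chi)$ of $\Phi$. The family of $\chi$ has at most
$m!\,N^{2m}$ members, each of modulus at most $N^{-m}|\widehat\Phi(\chi)|$.
\item[\rm(iv)] For all $n$,
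$$
\tfrac12\varrho\,n^{-m/2}\Lambda_n\le\E U_n(g)\le n^{-m/2}\Lambda_n,\qquad
\Var U_n(g)\le C(m)k^m .
$$
If $s=m$, then $\Var U_n(g)\le2$.
\end{enumerate}
\end{lemma}

\begin{proof}
The construction commutes with shifts, so the sequence is stationary.

(i) Given all addresses, the density of the tables at the times in $J$ is
the product of the factors $\Psi_u$ over the links whose times lie in $J$.
Since $\min\Psi_u\le1\le\max\Psi_u$, it obeys the stated bounds. It remains
to average over the addresses outside $J$. Taking $|J|=1$ gives the marginal
distribution.

(ii) The conditional law of the tables at times $j\le0$ involves only the
addresses at times $j\le w$. That of the tables at times $j\ge l$ involves
only the addresses at times $j\ge l-w$. If $l>2w$, these two sets of
addresses are disjoint and no link meets both half-lines. Hence
$\alpha(l)=0$.

Now let $I^-$ and $I^+$ be the indicators of events determined by
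$(Y_j)_{j\le0}$ and by $(Y_j)_{j\ge1}$. Write $\xi^-$, $\xi^+$ and $\xi$ for
the past addresses, the future addresses and all addresses. The event
$$
G:=\{\xi_i\ne\xi_j\text{ whenever }-w<i\le0<j\le w\}
$$
satisfies $\PP(G^c)\le w^2/N$. Let $\mu^-$ be the law of the tables obtained
by running the construction on the half-line $j\le0$ alone, with isolation
tested within that half-line. It depends only on $\xi^-$. Define $\mu^+$ in
the same way on $j\ge1$.

On $G$, the two notions of isolation agree. By $(*)$, the measures $\mu^\pm$
are then the conditional laws of the past and future tables given $\xi$. So,
on $G$, the variables $\E(I^\pm|\xi)$ coincide with the independent
variables $\int I^\pm d\mu^\pm$. All these variables lie in $[0,1]$, and
hence $|\Cov(\E(I^-|\xi),\E(I^+|\xi))|\le3\PP(G^c)$. Therefore
\begin{equation}\label{cov}
|\Cov(I^-,I^+)|\le4\PP(G^c)+\E\,\ind_G\,|\Cov(I^-,I^+|\xi)| .
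\end{equation}

Let $S^-$ and $S^+$ be the sets of past and future cells in the links that
meet both half-lines. Given $\xi$, the values in $S^-\cup S^+$, the other
past values and the other future values are three independent families.
Hence $|\Cov(I^-,I^+|\xi)|\le(W^-+W^+)/2$, where $W^\pm$ is the variance,
given $\xi$, of the conditional expectation of $I^\pm$ given $\xi$ and the
values in $S^\pm$.

Fix $\xi^-$. Let $S$ be the set of cells with times in $(-w,0]$ that lie in
no link of the half-line construction. Under $\mu^-$, the values in $S$ are
independent and uniform, so the characters $\chi$ of $\Gamma^S$ are
orthonormal. The numbers $t_\chi:=\int I^-\chi\,d\mu^-$ depend only on
$\xi^-$, and $\sum t_\chi^2\le1$ by Bessel's inequality. On $G$ we have
$S^-\subset S$, and $W^-$ is the sum of $t_\chi^2$ over those $\chi\ne1$
that depend only on cells in $S^-$.

A fixed cell $(j,r,\by)$ can belong to $S^-$ only if the last entry of $\by$
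occurs among $\xi_1,\dots,\xi_w$. Given $\xi^-$, this has probability at
most $w/N$. Every $\chi\ne1$ depends on at least one cell. It follows that
$\E\ind_GW^-\le w/N$. The same argument, with the first entry of $\by$,
bounds $\E\ind_GW^+$. Now (\ref{cov}) gives
$\alpha(1)\le4w^2/N+w/N\le5w^2/N$.

(iii) Write $g^0$ as a sum over the at most $N^m$ possible vectors of
addresses, and expand $\Phi$ in characters. The indicator of a vector of
addresses has $N^m$ Walsh coefficients, all of modulus $N^{-m}$. In each
resulting product of $m$ Walsh functions, the $r$th factor depends on
exactly one table entry, and that entry has role $r$. Thus the factors are
nonconstant and pairwise distinct. The products themselves, together with
their permutations, are all distinct. The remaining assertions are
immediate from the definition of $g$.

(iv) For a tuple $\bj$ of distinct times, put
$Z_\bj=g^0(Y_{j_1},\dots,Y_{j_m})$. This variable reads $m$ cells, one of
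each role. Given $\xi$, its factors with different $u$ are independent. By
$(*)$, $\E(Z_\bj|\xi)=\varrho$ if the $m$ addresses are distinct and every
$(j_r)_{r\in R_u}$ is an active chain, and $\E(Z_\bj|\xi)=0$ otherwise. For
a tuple counted by $\Lambda_n$, the first case fails with probability at
most $(2mw+m^2)/N\le w^2/N\le1/2$. Thus
\begin{equation}\label{mean}
(1-w^2/N)\,\varrho\,n^{-m/2}\Lambda_n\le\E U_n(g)\le
\varrho\,n^{-m/2}\Lambda_n .
\end{equation}
By (ii) and degeneracy, $\E Z_\bj Z_{\bj'}=0$ if the vector $(\bj,\bj')$ has
a singleton $2w$-cluster. So (\ref{count}) gives $\E U_n^2(g)\le C(m)k^m$.

Let $s=m$ and $\bj\ne\bj'$. Choose $r$ with $j_r\ne j_r'$, and let $S$ now
be the set of cells read by $Z_\bj$ or $Z_{\bj'}$. Suppose that
$\E(Z_\bj Z_{\bj'}|\xi)\ne0$. By $(*)$, each of the two cells of role $r$
lies in a link contained in $S$. These links are distinct, so $S$ is their
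disjoint union. Hence $(\bj,\bj')$ arises from two chains by exchanging some
of their corresponding members. There are at most $2^m\Lambda_n^2$ such
pairs.

The address vectors of $\bj$ and $\bj'$ coincide with probability at most
$1/N$. If they differ, then the two links consist of the cells of $\bj$ and
of $\bj'$, because all cells of a link carry the same address vector. In
that case both tuples are chains and the conditional expectation equals
$\varrho^2$. Adding the terms with $\bj=\bj'$, we get
$$
\E U_n^2(g)\le1+n^{-m}\Lambda_n^2\,(\varrho^2+2^m/N).
$$
For $s=m$ we also have
\begin{equation}\label{Lambda}
\Lambda_n\le nk^{m-1}\ind\{n>k\},
\end{equation}
and so $n^{-m}\Lambda_n^2\le k^m$. Together with (\ref{mean}), this yields
$\Var U_n(g)\le1+k^m(2w^2+2^m)/N\le2$.
\end{proof}

If $s=m$ and $2w\le n\le4w$, then $\Lambda_n\ge wk^{m-1}\ge(n/(8m))^m$. With
$\gamma_m:=\frac12(8m)^{-m}$, we therefore have
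\begin{equation}\label{peak}
\E U_n(g)\ge\gamma_m\varrho\,n^{m/2}\qquad(s=m,\ \ 2w\le n\le4w).
\end{equation}

{\bf Superposition.} Let $a(k)\in(0,1]$ be nonincreasing and let $D\ge2$ be
an integer. For $\nu\ge1$, put $k_\nu=D^\nu$ and $w_\nu=2mk_\nu$. Let
$N_\nu$ be the least power of two with
\begin{equation}\label{N}
N_\nu\ge w_\nu^{m+3}/a(2w_\nu).
\end{equation}
Take independent sequences $Y^{(\nu)}$ of the above type with these
parameters and with common $s$ and $\delta$. The functions $\Phi$ and $\Psi$
may depend on $\nu$ and will be chosen later. Let $g_\nu$ and $\varrho_\nu$
be the corresponding kernels and constants. For summable $b_\nu\ge0$, put
$$
X_j:=(Y_j^{(\nu)})_{\nu\ge1},\qquad f:=\sum_\nu b_\nu g_\nu .
$$
We are then in the Walsh setting. The series for $f$ converges uniformly,
and different $g_\nu$ involve different Walsh functions. Hence $f$ is
off-diagonal. By Theorem~B, Lemma~1(ii) and (\ref{N}),
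$$
\alpha(l)\le\sum_{\nu:\,2w_\nu\ge l}5w_\nu^2/N_\nu\le
\sum_{\nu:\,2w_\nu\ge l}2^{-\nu}a(2w_\nu)\le a(l).
$$

The intervals $(k_\nu,2k_\nu]$ are disjoint, so a tuple of times is a chain
for at most one $\nu$. Thus a set of $q$ times contains at most
$\binom qs$ chains in total, and Lemma~1(i) gives (AC). If every $\Psi$
takes values in $[1-\delta,1+\delta]$, it also gives the density bounds of
Theorem~2(b). Finally,
\begin{equation}\label{sum}
\E U_n(f)=\sum_\nu b_\nu\E U_n(g_\nu),\qquad
\Var U_n(f)=\sum_\nu b_\nu^2\Var U_n(g_\nu),
\end{equation}
and all terms in both sums are nonnegative.

To check that $f_l^*\le c_l$ for all $l$, it suffices to assign distinct
positive integers $l$, which we call {\it ranks}, to the nonzero
coefficients so that the coefficient of rank $l$ has modulus at most $c_l$.

\begin{proof}[Proof of Theorem\/ {\rm1}]
Take $D=2$, $s=m$, $b_\nu=\nu^{-2}$ and $M_\nu=m!\,N_\nu^{2m}$. We define
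integers $L_\nu$ recursively, starting from $L_1=0$. Since $\{c_l\}$ is
monotone and not summable, there is $d=d_\nu$ such that
$\sigma:=\sum_{t\le d}c_{L_\nu+tM_\nu}\ge1$. Put $L_{\nu+1}=L_\nu+dM_\nu$.
In the $\nu$th component, choose
$$
\Phi(z)=\sigma^{-1}\sum_{t\le d}c_{L_\nu+tM_\nu}z_t,\qquad
\Psi(z)=2^d\,\ind\{z=(1,\dots,1)\}.
$$
Then $|\Phi|\le1$ and $\varrho_\nu=1$.

By Lemma~1(iii), the $t$th family of coefficients of $b_\nu g_\nu$ has at
most $M_\nu$ members, each of modulus at most $c_{L_\nu+tM_\nu}$. Give them
ranks in $(L_\nu+(t-1)M_\nu,\,L_\nu+tM_\nu]$. This proves that
$f_l^*\le c_l$.

For large $n$, choose $\nu$ with $2w_\nu\le n\le4w_\nu$; then
$\nu\le\log_2n$. By (\ref{peak}), (\ref{sum}) and Lemma~1(iv),
$$
\E U_n(f)\ge\gamma_mn^{m/2}/\log_2^2n,\qquad
\Var U_n(f)\le2\sum_\nu\nu^{-4}.
$$
Chebyshev's inequality completes the proof.
\end{proof}

Under (BD), the density $\Psi$ must stay bounded. We shall use
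$\Psi=1+\delta\Phi$, with $\Phi$ supplied by the next lemma.

\begin{lemma}
Let $\{v_t\}$ be finitely many nonnegative numbers with
$\sigma:=(\sum v_t^2)^{1/2}>0$. On some finite cube, there is a function
$\Phi$ with values in $\{0,\pm1\}$ such that $\int\Phi=0$,
$\int\Phi^2\ge1/8$, and its nonzero Walsh coefficients can be assigned
distinct indices $t$ with $\sigma|\widehat\Phi(\chi)|/16\le v_t$.
\end{lemma}

\begin{proof}
If $\max v_t\ge\sigma/16$, take $\Phi(z)=z_1$. Otherwise, let $n_j$ be the
number of $t$ with $2^{-j}\le v_t/\sigma<2^{1-j}$. Then $n_j=0$ for $j\le4$,
and $1/4\le\sum n_j4^{-j}\le1$.

For each $j$, choose $\lfloor n_j2^{-j}\rfloor$ cylinders, each fixing the
first $j$ coordinates. Their measures add up to at most 1, so by Kraft's
theorem on prefix codes all of them can be chosen disjoint. Their total
measure is at least $1/4-\sum_{j\ge5}2^{-j}>1/8$.

Multiply the indicator of each cylinder by a new coordinate of its own, and
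let $\Phi$ be the sum of these products. A cylinder fixing $j$ coordinates
contributes $2^j$ coefficients of modulus $2^{-j}$, and different cylinders
contribute different characters. So $\Phi$ has at most $n_j$ coefficients of
modulus $2^{-j}$ for each $j$, and no other nonzero coefficients.
\end{proof}

\begin{proof}[Proof of Theorem\/ {\rm2(b)}]
Take $D$ from Definition~3. Since $\varepsilon(k)$ is monotone, (\ref{T}) is
equivalent to the following statement:
\begin{equation}\label{T2}
D^{\nu m/2}\varepsilon(D^\nu)\ \text{ is summable in $\nu$ ($m$ even),
or tends to $0$ ($m$ odd).}
\end{equation}

{\it Choice of the functions.} Let $M_\nu$ be the least power of two with
$M_\nu\ge m!\,N_\nu^{2m}$. By (\ref{N}), and since $1/a(k)$ grows faster
than any power of $k$, the number $2M_\nu$ is bounded by a fixed power of
$1/a(2w_\nu)$. Hence there is $\nu_0$ such that
$2M_\nu\le1/a(D^{\nu+\nu_0})$ for all $\nu$. Let $L_\nu$ be the largest
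power of two not exceeding $1/a(D^{\nu+\nu_0})$. Then $L_\nu\ge2M_\nu$ and
$L_{\nu+1}\ge L_\nu^2\ge2L_\nu$.

As (\ref{T}) fails, all $c_l$ are positive. Apply Lemma~2 to the numbers
$$
v_t=N_\nu^m\,c_{tM_\nu},\qquad L_\nu\le tM_\nu<L_{\nu+1},
$$
and write $\sigma_\nu$ for the corresponding $\sigma$. In the $\nu$th
component, use the resulting $\Phi$ and $\Psi=1+\delta\Phi$. The required
density bounds then hold, and $\varrho_\nu\ge\delta^m/8$.

Suppose that
\begin{equation}\label{b}
b_\nu\le\sigma_\nu/16\quad\text{and}\quad b_\nu b_{\nu+1}=0
\quad\text{for all }\nu .
\end{equation}
By Lemmas 1(iii) and 2, the coefficients of $b_\nu g_\nu$ split into
families with distinct indices $t$. Each family has at most $M_\nu$ members,
of modulus at most $c_{tM_\nu}$. Give them ranks in
$((t-1)M_\nu,tM_\nu]\subset(L_\nu/2,L_{\nu+1}]$. The latter intervals are
disjoint for nonadjacent $\nu$. Thus (\ref{b}) implies $f_l^*\le c_l$.

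Since $M_\nu$ divides $L_\nu$ and $\{c_l\}$ is monotone,
$$
\sum_{L_\nu\le l<L_{\nu+1}}c_l^2\le M_\nu N_\nu^{-2m}\sigma_\nu^2
\le2\,m!\,\sigma_\nu^2 .
$$
Put $y_\nu:=k_\nu^{m/2}\sigma_\nu/16$. It follows that
$$
D^{\nu m/2}\varepsilon(D^{\nu+\nu_0})\le
C(m)\sum_{i\ge0}D^{-im/2}y_{\nu+i}.
$$
So the failure of (\ref{T2}) implies that $\sum y_\nu=\infty$ if $m$ is
even, and that $\limsup y_\nu>0$ if $m$ is odd.

{\it Even $m$.} Take $s=2$. Let $y_\nu'=\min\{y_\nu,1\}$ on a parity class
of $\nu$ over which these numbers have infinite sum, and $y_\nu'=0$ on the
other class. Put
$$
x_\nu:=\frac{y_\nu'}{1+y_1'+\dots+y_\nu'},\qquad
b_\nu:=x_\nu k_\nu^{-m/2}.
$$
Then $\{b_\nu\}$ is summable and satisfies (\ref{b}). By the Abel--Dini
theorem, $\sum x_\nu=\infty$ and $\sum x_\nu^2<\infty$.

By (\ref{sum}) and Lemma~1(iv), $\Var U_n(f)\le C(m)\sum x_\nu^2$. For each
fixed component, $\Lambda_n\sim(nk_\nu)^{m/2}$ as $n\to\infty$. Fatou's
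lemma gives
$$
\liminf_n\E U_n(f)\ge\frac{\delta^m}{16}\sum_\nu x_\nu=\infty .
$$
Hence $U_n(f)\to+\infty$ in probability.

{\it Odd $m$.} Take $s=m$. Choose $x>0$ and an infinite set $\mathcal N$ of
indices with $y_\nu\ge x$, whose successive gaps are at least 2 and tend to
infinity. Put $b_\nu=xk_\nu^{-m/2}$ for $\nu\in\mathcal N$, and $b_\nu=0$
otherwise. Again $\{b_\nu\}$ is summable and satisfies (\ref{b}). By
Lemma~1(iv) and (\ref{Lambda}),
$$
\Var U_n(f)\le2\sum_\nu b_\nu^2,\qquad
0\le\E U_n(f)\le x\sum_{\nu\in\mathcal N,\ k_\nu<n}(k_\nu/n)^{m/2-1}.
$$
Since $m\ge3$, the last sum is bounded in $n$, and it tends to zero along
$n=k_\nu$, $\nu\in\mathcal N$. Along $n=2w_\nu$, $\nu\in\mathcal N$,
inequality (\ref{peak}) gives $\E U_n(f)\ge\gamma_mx\delta^m/8$. Thus
$U_n(f)$ is bounded in $L_2$ and its means do not converge. It cannot
converge in distribution.
\end{proof}

We turn to sufficiency, for an arbitrary space and basis. Assume (BD) and
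$\sum\alpha(l)^{1/3}<\infty$. In Lemmas 3 and 4, the constants $C$ depend
only on $m$, $B$ and this sum. Norms are taken with respect to powers of
$F$. Note that $B\ge1$, and that $B$ also bounds the densities of fewer than
$m$ observations.

For $l\in\mathbb Z$, let $r(l)$ be the supremum of
$|\E v(X_1)v'(X_{1+|l|})|$ over centered $v,v'$ in the unit ball of
$L_2(F)$. Truncate $v$ and $v'$ at a level $t$. The discarded parts have
$L_1$-norms at most $1/t$, so Theorem~A and (BD) give
$r(l)\le4t^2\alpha(l)+2(B+1)/t$ for $l\ge1$. Optimizing over $t$, we obtain
\begin{equation}\label{r}
r(l)\le C\alpha(l)^{1/3}\quad(l\ge1),\qquad
\sum_{l\in\mathbb Z}r(l)\le C .
\end{equation}

\begin{lemma}
Relation $(\ref{limit})$ holds for kernels with finitely many nonzero
coefficients.
\end{lemma}

\begin{proof}
We follow \cite{RV,BV}, checking that second moments of the $e_i$ suffice.
By (\ref{r}), $\E(n^{-1/2}\sum_{j\le n}v(X_j))^2\le C\|v\|_2^2$ for centered
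$v$. So the central limit theorem in Theorem~A extends by approximation to
all centered $v\in L_2(F)$. By the Cram\'er--Wold device, the sums
$n^{-1/2}\sum_je_i(X_j)$ converge jointly to the $\tau_i$.

For $R\subset\{1,\dots,m\}$, put
$P_R=n^{-|R|/2}\sum_{j\le n}\prod_{t\in R}e_{i_t}(X_j)$. By the ergodic
theorem, $P_{\{t,t'\}}\to\delta_{i_ti_{t'}}$. Since
$n^{-1/2}\max_{j\le n}|e_i(X_j)|\to0$ in probability, we also have $P_R\to0$
in probability for $|R|\ge3$. Inclusion--exclusion gives
$$
U_n(e_\bi)=\sum_\pi\prod_{R\in\pi}(-1)^{|R|-1}(|R|-1)!\,P_R,
$$
where $\pi$ runs over the partitions of $\{1,\dots,m\}$. Only partitions
into singletons and pairs survive in the limit, and their sum is
$\prod_jH_{m_j(\bi)}(\tau_j)$. The convergence is joint for finitely
many~$\bi$.
\end{proof}

\begin{lemma}
Let a canonical kernel $g$ have at most $M$ nonzero coefficients, where
$M\ge1$. Let $k$ be a positive integer such that
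$\alpha(l)\le(Ml)^{-\kappa}$ for all $l\ge k$. Then, for all $n$,
$$
\E|U_n(g)|\le C\|g\|_2\Big(k^{\lfloor m/2\rfloor}
+k^{m/2}\min\{k/n,\,n/k\}^{1/2}\Big).
$$
\end{lemma}

\begin{proof}
By (BD), every kernel $h$ satisfies
\begin{equation}\label{triv}
\E|U_n(h)|\le Bn^{m/2}\|h\|_1 .
\end{equation}
This settles the case $n<k$. Let $n\ge k$ and $\|g\|_2=1$, so that
$\sum|g_\bi|\le\sqrt M$.

{\it Truncation.} At most $mM$ basis functions occur in $g$. Put
$T=Mn^{m/2}$, and let $E$ be the set on which all of them have modulus at
most $T$. Then $F(E^c)\le mM/T^2$. The operator
$Qv=v\ind_E-\int_Ev\,dF$ is a contraction of $L_2(F)$. For the basis
functions in question, $Qe_i$ is centered, $|Qe_i|\le2T$, and
$\|e_i-Qe_i\|_1\le2\sqrt{mM}/T$. Hence $h:=Q^{\otimes m}g$ is canonical,
$$
\|h\|_2\le1,\qquad\|g-h\|_1\le2m^{3/2}M/T .
$$
By (\ref{triv}), $\E|U_n(g-h)|\le C$. It remains to prove that
\begin{equation}\label{second}
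\E U_n^2(h)\le C\big(k^{2\lfloor m/2\rfloor}+k^{m+1}/n\big).
\end{equation}

{\it Separating the clusters.} We have
$$
\E U_n^2(h)=n^{-m}\sum\E\,h(X_{j_1},\dots,X_{j_m})\,
h(X_{j_{m+1}},\dots,X_{j_{2m}}),
$$
where the times within each half are distinct. Put
$K=\max\{k,\lceil n^{1/(m+1)}\rceil\}\le n$. In each term, replace the
$K$-clusters of observations by mutually independent copies. Expanding $h$
and applying Theorem~A at each cut, we bound the total error by
$$
Cn^mMT^{2m}\alpha(K)\le CM^{2m+1}n^{m(m+1)}(MK)^{-\kappa}\le C .
$$

After the replacement, terms with a singleton cluster vanish. Each half has
density at most $B^m$, so every term has modulus at most $B^m$ by the
Cauchy--Schwarz inequality. By (\ref{count}), the terms with fewer than $m$
clusters contribute at most $CK^{m+1}/n\le C(1+k^{m+1}/n)$.

{\it Terms consisting of $m$ pairs.} Fix a pairing of the $2m$ positions.
For some $u\le\lfloor m/2\rfloor$, it has $u$ pairs inside each half and
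$m-2u$ pairs joining the halves. A term depends only on the $m$ time lags
within the pairs, and each vector of lags occurs at most $n^m$ times.

Let $\bl\in(\mathbb Z\setminus\{0\})^u$ be the vector of inner lags in the
first half. Integrating $h$ over these $u$ independent pairs gives a
canonical function $h_\bl$ of the other $m-2u$ arguments (a constant if
$m=2u$). Jensen's inequality and (BD) give $\|h_\bl\|_2\le B^{u/2}$. The
expansion of $h$ gives $\|h_\bl\|_2\le\sqrt M\prod_tr(l_t)$. Use the first
bound if $\max|l_t|<k$ and the second otherwise. For $u\ge1$, we get from
(\ref{r})
$$
\sum_\bl\|h_\bl\|_2\le Ck^u+C\sum_{l\ge k}l^{u-1}\sqrt M\,(Ml)^{-\kappa/3}
\le Ck^u .
$$
For $u=0$ the same bound is trivial. It also holds for the functions
$h'_{\bl'}$ obtained from the second half.

A joining pair with lag $l$ defines a bilinear form of norm $r(l)$ on the
centered part of $L_2(F)$. Operator norms multiply under tensor products of
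Hilbert spaces. So the term has modulus at most
$\|h_\bl\|_2\|h'_{\bl'}\|_2\prod r(l)$, the product being over the joining
pairs. Summing over all lags and using (\ref{r}), we see that the pairing
contributes at most $Ck^{2u}$. This proves (\ref{second}).
\end{proof}

\begin{proof}[Proof of Theorem\/ {\rm2(a)}]
Number the terms of the expansion of $f$ by nonincreasing $|f_\bi|$, and let
$f^{(L)}$ be the sum of the first $L$ terms. It suffices to show that
\begin{equation}\label{tail}
\lim_{L\to\infty}\sup_n\E|U_n(f-f^{(L)})|=0 .
\end{equation}
Indeed, Lemma~3 and Fatou's lemma give
$$
\E|\eta(f^{(L)})-\eta(f^{(L')})|\le\sup_n\E|U_n(f^{(L)}-f^{(L')})|.
$$
So (\ref{tail}) implies that $\eta(f^{(L)})$ converges in mean. Together
with Lemma~3, it then implies (\ref{limit}).

Let $L\ge1/a(D^{\nu_*})$, with $\nu_*$ large. Write
$f-f^{(L)}=\sum_{\nu\ge\nu_*}h_\nu$, where $h_\nu$ collects the terms with
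numbers $l>L$ such that $1/a(D^\nu)<l\le1/a(D^{\nu+1})$. Then
$\|h_\nu\|_2\le\varepsilon(D^\nu)$, and $h_\nu$ has at most
$M=1/a(D^{\nu+1})$ terms.

Fix $\nu_1$ with $2^{\nu_1}\ge2\kappa$, and put $k=D^{\nu+1+\nu_1}$. For
$l\ge k$, we have $a(l)^{1/2}\le M^{-\kappa}$. If $\nu_*$ is large enough,
we also have $\alpha(l)\le a(l)^{1/2}l^{-\kappa}$ for these $l$. So Lemma~4
applies to $h_\nu$. By (\ref{triv}), we may sum the resulting bounds over
$\nu$, which gives
$$
\E|U_n(f-f^{(L)})|\le C'\sum_{\nu\ge\nu_*}D^{\nu m/2}\varepsilon(D^\nu)
\Big(D^{-\nu(m/2-\lfloor m/2\rfloor)}
+\min\{D^\nu/n,\,n/D^\nu\}^{1/2}\Big),
$$
with $C'$ independent of $n$ and $L$. For even $m$, the expression in
parentheses is at most~2. For odd $m$, its sum over $\nu$ is bounded
uniformly in $n$. In both cases, (\ref{tail}) follows from (\ref{T2}).
\end{proof}

\begin{proof}[Proof of Proposition\/ {\rm1}]
Take $a(k)=e^{-\gamma k}$. If the series converges, then $c_l=f_l^*$ gives
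$\varepsilon(k)=o(k^{-\beta/2})$. This implies (\ref{T}) in the stated
ranges of $\beta$.

For the converse, we apply Theorem~2(b). If $m$ is odd, take
$c_l=l^{-1/2}(\log l)^{-(m+1)/2}$ for large $l$. Then
$\sum c_l^2\log^\beta l<\infty$ for all $\beta<m$, while
$\varepsilon(k)\asymp k^{-m/2}$. If $m$ is even, divide this sequence by
$\log\log l$. The series then converges for all $\beta\le m$, while
$\varepsilon(k)\asymp k^{-m/2}/\log k$. In both cases (\ref{T}) fails.
\end{proof}

\begin{proof}[Proof of Proposition\/ {\rm2}]
(a) Split the ordered expansion into the blocks of terms with numbers in
$(M,2M]$, $M=2^\nu$. Any part of such a block has $L_2$-norm
$O(M^{1/2-1/p})$. Lemma~4 applies to it with
$k=O(M^{\kappa/(\theta-\kappa)})$. It bounds the mean modulus of the
corresponding statistic by $O(k^{m/2}M^{1/2-1/p})$, uniformly in $n$. These
bounds are summable over $\nu$, so (\ref{tail}) holds, and (\ref{limit})
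follows as before.

(b) Use the superposition with $a(k)=k^{-\theta}$, $D=2$, $s=m$,
$\Phi(z)=z_1$, $\Psi(z)=1+z_1/2$ and $b_\nu=\nu k_\nu^{-m/2}$. Condition
(BD) holds, and $N_\nu=O(k_\nu^{\theta+m+3})$ by (\ref{N}). By Lemma~1(iii),
the $\ell_p$-norm of the coefficients of $b_\nu g_\nu$ is
$$
O\big(\nu\,k_\nu^{-m/2+2m(\theta+m+3)(1/p-1/2)}\big),
$$
which is summable over $\nu$. By (\ref{peak}) and (\ref{sum}),
$\E U_n(f)\ge\gamma_m\nu/2$ for $2w_\nu\le n\le4w_\nu$, while $\Var U_n(f)$
is bounded. Hence $U_n(f)\to+\infty$ in probability.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Aar} J.~Aaronson, R.~Burton, H.~Dehling, D.~Gilat, T.~Hill, and
B.~Weiss, Strong laws for $L$- and $U$-statistics, {\it Trans. Amer. Math.
Soc.} {\bf348} (1996), 2845--2866.

\bibitem{BZ} E.~Beutner and H.~Z\"ahle, Continuous mapping approach to the
asymptotics of $U$- and $V$-statistics, {\it Bernoulli} {\bf20} (2014);
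arXiv:1203.1112.

\bibitem{BB} I.~S.~Borisov and A.~A.~Bystrov, Limit theorems for the
canonical von Mises statistics with dependent data, {\it Sibirsk. Mat. Zh.}
{\bf47} (2006), 1205--1217.

\bibitem{BV} I.~S.~Borisov and N.~V.~Volodko, Orthogonal series and limit
theorems for canonical $U$- and $V$-statistics of stationary connected
observations, arXiv:0906.5465.

\bibitem{BV2} I.~S.~Borisov and N.~V.~Volodko, Limit theorems and
exponential inequalities for canonical $U$- and $V$-statistics of dependent
trials, {\it IMS Collections} {\bf5} (2009), 108--130.

\bibitem{Br} R.~C.~Bradley, Basic properties of strong mixing conditions.
A survey and some open questions, {\it Probab. Surv.} {\bf2} (2005),
107--144.

\bibitem{DGV} H.~Dehling, D.~Giraudo, and D.~Voln\'y, Some remarks on the
ergodic theorem for $U$-statistics, arXiv:2302.04539.

\bibitem{DW} H.~Dehling and M.~Wendler, Central limit theorem and the
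bootstrap for $U$-statistics of strongly mixing data, {\it J. Multivariate
Anal.} {\bf101} (2010); arXiv:0811.1888.

\bibitem{DG} M.~Denker and M.~Gordin, Limit theorems for von Mises
statistics of a measure preserving transformation, {\it Probab. Theory
Related Fields} {\bf160} (2014); arXiv:1109.0635.

\bibitem{Eag} G.~K.~Eagleson, Orthogonal expansions and $U$-statistics,
{\it Austral. J. Statist.} {\bf21} (1979), 221--237.

\bibitem{Gir} D.~Giraudo, Functional central limit theorems for
$U$-statistics of $\beta$-mixing data, arXiv:2605.30999.

\bibitem{Her} N.~Herrndorf, Stationary strongly mixing sequences not
satisfying the central limit theorem, {\it Ann. Probab.} {\bf11} (1983),
809--813.

\bibitem{IL} I.~A.~Ibragimov and Yu.~V.~Linnik, {\it Independent and
Stationary Sequences of Random Variables}, Wolters-Noordhoff, Groningen,
1971.

\bibitem{KS} B.~S.~Kashin and A.~A.~Saakyan, {\it Orthogonal Series}, Amer.
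Math. Soc., Providence, 1989.

\bibitem{Leu} A.~Leucht, Degenerate $U$- and $V$-statistics under weak
dependence: Asymptotic theory and bootstrap consistency, {\it Bernoulli}
{\bf18} (2012); arXiv:1205.1892.

\bibitem{RV} H.~Rubin and R.~A.~Vitale, Asymptotic distribution of symmetric
statistics, {\it Ann. Statist.} {\bf8} (1980), 165--170.

\bibitem{SHW} Y.~Shen, F.~Han, and D.~Witten, Exponential inequalities for
dependent $V$-statistics via random Fourier features, arXiv:2001.01297.

\bibitem{Tan} K.~Tandori, \"Uber die orthogonalen Funktionen X (Unbedingte
Konvergenz), {\it Acta Sci. Math. (Szeged)} {\bf23} (1962), 185--221.

\bibitem{Yosh} K.~Yoshihara, Limiting behavior of $U$-statistics for
stationary, absolutely regular processes, {\it Z. Wahrsch. Verw. Gebiete}
{\bf35} (1976), 237--252.

\end{thebibliography}

\end{document}
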